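# Utility Cost of Protecting Workers and Workforce Shares at the Same Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agency that publishes linked employer-employee data must protect both individual workers and the composition of each establishment's workforce. We determine the cost of meeting both requirements when an $s$-valued worker attribute is cross-tabulated with $d$ binary ones. Workers receive $(\epsilon,\delta)$-differential privacy. The share of an establishment's workers having any given property is hidden up to a factor $1+\alpha$ from attackers who regard those workers as independent and identically distributed.

For large establishments of public size and sufficiently small inverse-polynomial $\delta$, we find the optimal error up to logarithmic factors. For the $d$ one-way marginals of a single establishment, the optimal mean squared error is $\min\{1,\,1/m+d/m^2\}$ with $m=(\epsilon/\alpha)^2$. This is the error of a differentially private survey of only $m$ workers.

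The joint cost can be exponentially larger than the separate costs. For fixed small error and fixed, suitably small $\alpha$, the worker requirement can be met with $\tilde O(\sqrt d)$ workers and the employer requirement with $O(1)$ workers. Meeting both takes $\exp(\Omega(d^{1/10}))$ workers.

**Keywords:** differential privacy, Pufferfish privacy, property inference, fingerprinting

## 1. INTRODUCTION

Tables of employment by worker characteristics are derived from records that concern two parties. A worker's record must remain confidential. So must facts about the employer, such as the fraction of its staff with a college degree.

Haney, Machanavajjhala, Abowd, Graham, Kutzbach and Vilhuber [9] expressed both obligations in the Pufferfish framework [11], and called the composition of a workforce its *shape*. Their algorithms were accurate for employment totals, but much less so for tables with several worker characteristics. They asked whether that loss is inherent.

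The same two obligations arise in machine learning, where their violations are called membership inference and property inference. Differential privacy does not prevent property inference [1, 15], and separate mechanisms have been designed to do so [5, 19]. We know of no earlier result that determines the cost of providing both protections.

One would expect the two costs to add. Hiding one worker requires noise that becomes negligible as the establishment grows, so for a large employer only the cost of hiding its shape should remain. This leads to two questions:

- Is worker privacy nearly free once the shape of a large employer is protected?
- What is the least error of a table that meets both requirements?

We answer the first question negatively, and the second up to logarithmic factors. Throughout, $r=\epsilon/\alpha$, a cell of the table contains $N$ establishments of public size, and these employ $\nu$ workers in total. Shape is protected against attackers with i.i.d. priors. We assume $2\alpha\le\epsilon\le1$, $\delta\le\nu^{-3}$ and $s\le 2^d$, and that every establishment has at least a constant times $\alpha^{-2}+\alpha^{-1}\log\nu$ workers (Sec. 3). We prove the following.

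(i) For establishments of comparable size, the optimal mean squared error, normalized as in Sec. 3, is
$$\frac{\min\{N,sd\}}{(Nr)^2}+\min\Big\{1,\ \frac{sd}{(Nr^2)^2},\ \frac{\sqrt d}{Nr^2}\Big\}$$
up to powers of $\log\nu$ and $\log(1/\delta)$ (Sec. 6). The first term is the cost of protecting shape alone. The second is the error of differential privacy on a database with only $r^2$ workers per establishment. The result extends to skewed sizes.

(ii) For one-way marginals, the two requirements together can need exponentially more workers than either alone. For worst-case counting queries on one establishment and a large universe $\mathcal U$, adding worker privacy multiplies the squared error by $\sqrt{\log|\mathcal U|}$, up to logarithms and until the error is constant (Sec. 6).

(iii) Two simple algorithms attain the optimal rate (Sec. 7). When $N\le sd$, one surveys about $r^2$ workers per establishment and applies differential privacy to the survey. Otherwise one adds noise that hides an $\alpha$ fraction of an establishment.

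(iv) The lower bound is our main technical contribution (Sec. 8). It covers every algorithm, including those that read all records and adapt their noise to the data. It holds even if the workers' privacy-loss parameter is as large as $\frac14\ln^2\nu$.

(v) The weak ER-EE privacy of [9] does not protect shape when workers have many attributes (Sec. 5). We therefore work with the requirement itself.

## 2. PRELIMINARIES

Norms are Euclidean, or Frobenius for matrices. The letters $c$ and $C$, when used as constants, and all $O(\cdot)$ bounds are universal unless stated otherwise.

**DEFINITION 2.1 (CLOSENESS).** *We write $Y\approx_{\epsilon,\delta}Y'$ if $\Pr[Y\in S]\le e^\epsilon\Pr[Y'\in S]+\delta$ for every measurable $S$, and the same holds with $Y$ and $Y'$ exchanged.*

Closeness is preserved by post-processing and by mixtures.

**LEMMA 2.1.** *Let $Y\approx_{\epsilon,\delta}Y'$, and let $T$ be a bounded function.*

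*(a) If $T\ge0$, then $\mathbb ET(Y)\le e^\epsilon\,\mathbb ET(Y')+\delta\sup T$.*

*(b) If $\epsilon\le1$, then $|\mathbb ET(Y)-\mathbb ET(Y')|\le2\epsilon\,\mathbb E|T(Y')|+2\delta\sup|T|$.*

An algorithm is $(\epsilon,\delta)$-*differentially private* if its outputs are $(\epsilon,\delta)$-close on inputs that differ in the value of one record. We use four standard tools.

**THEOREM 2.2 (GAUSSIAN NOISE [6]).** *Let $\epsilon\le1$, $\|v-v'\|\le\Delta$ and $\sigma=2\Delta\sqrt{\ln(2/\delta)}/\epsilon$. Then $\mathcal N(v,\sigma^2I)\approx_{\epsilon,\delta}\mathcal N(v',\sigma^2I)$.*

**THEOREM 2.3 (COMPOSITION [6, 7]).** *Suppose two processes each emit $m$ symbols, and after every history their probabilities for each next symbol agree within a factor $e^\gamma$. Then their outputs are $(m\gamma,0)$-close. They are also $(\gamma\sqrt{2m\ln(1/\delta)}+m\gamma(e^\gamma-1),\ \delta)$-close for every $\delta\in(0,1)$.*

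**THEOREM 2.4 (SUBSAMPLING [2]).** *Running an $(\epsilon_0,\delta)$-differentially private algorithm on $m$ of $n$ records, sampled without replacement, is $(\frac mn(e^{\epsilon_0}-1),\delta)$-differentially private.*

**LEMMA 2.5 (PROJECTION [14]).** *Let $v$ lie in the convex hull of $u$ points of $\mathbb R^k$, each of norm at most $\rho$. Let $\hat v$ be the Euclidean projection of $v+\mathcal N(0,\sigma^2I)$ onto that hull. Then*
$$\mathbb E\|\hat v-v\|^2\le\min\{4\rho^2,\ k\sigma^2,\ \sigma\rho\sqrt{2\ln u}\}.$$

## 3. THE DATA AND QUERIES

Fix one cell of public workplace attributes, such as an industry in a town. It contains establishments $e=1,\dots,N$ with public sizes $n_e$. Put $\nu=\sum_en_e$ and $\Lambda=\ln\nu$.

A worker's record is a pair $(c,z)\in\mathcal U=[s]\times\{\pm1\}^d$, consisting of a category and $d$ binary characteristics. We identify it with the $s\times d$ matrix whose row $c$ is $z$ and whose other rows are zero. This matrix has norm $\sqrt d$.

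The query $Q(x)$ is the average of the $\nu$ records in the database $x$. For $s=1$ it lists the one-way marginals. For larger $s$ it cross-tabulates the category with each characteristic.

**DEFINITION 3.1 (ERROR).** *The error of an algorithm $\mathcal M$ is*
$$\operatorname{err}(\mathcal M)=\max_x\ \frac1d\,\mathbb E\|\mathcal M(x)-Q(x)\|^2 .$$

Publishing zeros has error $1$.

**Standing assumptions.** Unless stated otherwise, we assume
$$0<2\alpha\le\epsilon\le1,\qquad 0<\delta\le\nu^{-3},\qquad s\le2^d,$$
$$n\le n_e\le2n\ \text{ for all } e,\qquad\text{for some } n\ge\max\{n_0,\ \alpha^{-2},\ 100\Lambda/\alpha\}.$$
Here $n_0$ is a universal constant. It follows that $r\ge2$, $Nr^2\le\nu$ and $\frac1{2N}\le\frac{n_e}{\nu}\le\frac2N$.

## 4. PRIVACY REQUIREMENTS

**DEFINITION 4.1 (WORKER REQUIREMENT).** *An algorithm protects workers if it is $(\epsilon,\delta)$-differentially private.*

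For the employer requirement, consider an attacker who targets establishment $e$ and knows all other establishments exactly. The attacker regards the workers of $e$ as independent draws from an arbitrary distribution $\pi$, and wants to learn how many of them have a property $X\subseteq\mathcal U$. If this number is $k$, the workforce consists of $k$ draws from $\pi$ conditioned on $X$ and $n_e-k$ draws from $\pi$ conditioned on its complement.

Accordingly, for distributions $\pi_0,\pi_1$ on $\mathcal U$, let $P_k(\pi_0,\pi_1)$ be a workforce of $k$ independent draws from $\pi_1$ and $n_e-k$ from $\pi_0$, in random order. Call $k$ and $k'$ *$\alpha$-close* if
$$|k-k'|\le\alpha\min\{k,\ k',\ n_e-k,\ n_e-k'\}.$$
This says that both the count and its complement change by a factor of at most $1+\alpha$.

**DEFINITION 4.2 (SHAPE REQUIREMENT).** *An algorithm $\mathcal M$ protects shape if*
$$\mathcal M(P_k(\pi_0,\pi_1),x_{-e})\approx_{\epsilon,\delta}\mathcal M(P_{k'}(\pi_0,\pi_1),x_{-e})$$
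*for every establishment $e$, all records $x_{-e}$ of the other establishments, all $\pi_0,\pi_1$ with disjoint supports, and all $\alpha$-close $k,k'$.*

This is an exact-count form of the usual property inference game [13, 17], imposed for all properties at once. It relaxes Definition 4.3 of [9] in three ways:

- The prior treats the workers of $e$ alike.
- The complement of $X$ must also change by a small factor.
- A positive $\delta$ is allowed.

Our lower bounds therefore apply to every algorithm that meets the requirements of [9]. They use only counts between $n_e/3$ and $2n_e/3$. Our upper bounds are claimed for Definitions 4.1 and 4.2 only. In particular, they do not hide establishment sizes.

| Method | Workers | Shape | Error |
|---|---|---|---|
| Gaussian noise | Yes | No | $d/(\epsilon n)^2$ |
| Publishing a survey | No | Yes | $1/r^2$ |
| Noise hiding $\alpha n$ workers | Yes | Yes | $d/r^2$ |
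| Private survey (optimal) | Yes | Yes | $1/r^2+d/r^4$ |

*Table 1: Guarantees and errors for the one-way marginals of one establishment. Logarithmic factors and the cap at 1 are omitted.*

## 5. APPLYING EXISTING DEFINITIONS

Haney et al. give two neighbor-based definitions. The strong one hides the addition of any $\alpha$ fraction of a workforce. Calibrating Gaussian noise to changes of that size gives the third row of Table 1.

The weak one is intended for tables with worker attributes. Workforces $E$ and $E'$ are *weak neighbors* if, for every property $\phi$, the numbers of workers with that property satisfy
$$\phi(E)\le\phi(E')\le\max\{(1+\alpha)\phi(E),\ \phi(E)+1\}.$$
*Weak $(\alpha,\epsilon)$-ER-EE privacy* requires $(\epsilon,0)$-close outputs on weak neighbors.

When all workers have different records, a weak neighbor can contain only one more worker. This has the following consequence.

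**THEOREM 5.1.** *Fix $\alpha$ and $\epsilon$, and let $N=s=1$ and $2^d\ge n_1^3$. For all large $n_1$, some weakly $(\alpha,\epsilon)$-ER-EE private algorithm fails to protect shape, even against the uniform prior.*

Thus the shape guarantee stated in Theorem 7.2 of [9] does not hold on large attribute domains.

## 6. THE COST OF BOTH REQUIREMENTS

Let $\mathrm{OPT}$ be the infimum of $\operatorname{err}(\mathcal M)$ over algorithms that protect both workers and shape. Define
$$\operatorname{sh}(N)=\frac{\min\{N,sd\}}{(Nr)^2},\qquad \operatorname{dp}(m)=\min\Big\{1,\ \frac{sd}{m^2},\ \frac{\sqrt d}{m}\Big\}.$$

By Theorem 2.2 and Lemma 2.5, workers alone can be protected with error $O(\operatorname{dp}(\epsilon\nu)\log\frac1\delta)$. By Lemmas 7.2, 7.3 and 8.1 below, the optimal error for shape alone is $\operatorname{sh}(N)$, up to a factor $O(\log\frac1\delta)$. If the costs added, $\mathrm{OPT}$ would be about $\operatorname{sh}(N)+\operatorname{dp}(\epsilon\nu)$. In fact $\epsilon\nu$ must be replaced by $Nr^2$.

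**THEOREM 6.1 (MAIN THEOREM).** *Under the standing assumptions,*
$$c\,\big[\operatorname{sh}(N)+\operatorname{dp}(Nr^2\Lambda^5)\big]\ \le\ \mathrm{OPT}\ \le\ C\ln^3(1/\delta)\,\big[\operatorname{sh}(N)+\operatorname{dp}(Nr^2)\big].$$
*The lower bound remains true if workers receive only $(\Lambda^2/4,\delta)$-differential privacy.*

Since $\operatorname{dp}(m\Lambda^5)\ge\operatorname{dp}(m)/\Lambda^{10}$, the bounds match up to logarithmic factors.

**COROLLARY 6.2 (EXPONENTIAL SEPARATION).** *Consider one establishment with $n$ workers, with $s=1$ and $\delta=n^{-3}$, under the standing assumptions. Fix $\epsilon$, a target error $\eta$ below a universal constant, and $\alpha\le\epsilon\eta/10$. With implied constants depending on $\epsilon,\eta,\alpha$, error $\eta$*

*(a) is achievable for workers alone with $n=O(\sqrt{d\log(2d)})$;*

*(b) is achievable for shape alone with $n=O(1)$;*

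*(c) is achievable for both only if $n\ge\exp\big((\sqrt d/r^2)^{1/5}\big)$;*

*(d) is achievable for both with $n=O(3^d)$.*

Part (d) shows that some dependence on $\Lambda$ in the lower bound is necessary.

**COROLLARY 6.3 (WORST-CASE WORKLOADS).** *Consider one establishment, with size and privacy parameters as in the standing assumptions, and a universe of $u\ge4(r^2\Lambda^5)^2$ records. Consider workloads of queries that average a $[-1,1]$-valued function over the workers, and measure mean squared error per query.*

*Every workload can be answered with error $O(r^{-2}\log\frac1\delta)$ while protecting shape, and with error $O(r^{-2}\sqrt{\log u}\,\log^{3/2}\frac1\delta)$ while protecting both workers and shape. For some workload, protecting both forces error $\Omega(\min\{1,\ r^{-2}\sqrt{\log u}/\Lambda^5\})$.*

**COROLLARY 6.4 (SKEWED SIZES).** *Drop the assumption $n_e\le2n$. Suppose $N_i$ establishments, with $\nu_i$ workers in total, have sizes in $[2^i,2^{i+1})$. Let*
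$$F=\sum_{i:N_i>0}(\nu_i/\nu)^2\big[\operatorname{sh}(N_i)+\operatorname{dp}(N_ir^2)\big].$$
*Then $cF/\Lambda^{11}\le\mathrm{OPT}\le CF\Lambda\ln^3(1/\delta)$.*

## 7. ALGORITHMS

Both algorithms are assembled from standard tools. Proofs for this section and the others appear in Appendix B.

### 7.1 Private Survey

A *survey of size $m$* samples $m$ workers without replacement from each establishment, independently. Let
$$m_0=\max\Big\{\Big\lfloor\frac r2\Big\rfloor,\ \Big\lfloor\frac{r^2}{32\ln(2/\delta)}\Big\rfloor\Big\}.$$

**THEOREM 7.1.** *Publishing a survey of size $m\le m_0$ protects shape. Running any $(1,\delta)$-differentially private algorithm on that survey protects both workers and shape.*

> **Algorithm 1: Private Survey**
>
> **Input:** database $x$; parameters $\alpha,\epsilon,\delta$
>
> 1. Draw a survey of size $m_0$. Let $v_e$ be the average sampled record of establishment $e$.
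> 2. Set $v\leftarrow\sum_e(n_e/\nu)v_e$ and $\sigma\leftarrow8\sqrt{d\ln(2/\delta)}/(Nm_0)$.
> 3. Output the projection of $v+\mathcal N(0,\sigma^2I)$ onto the convex hull of $\mathcal U$.

**LEMMA 7.2.** *The intermediate table $v$ has error $O(\log(1/\delta)/(Nr^2))$. Algorithm 1 protects workers and shape, and has error $O\big(\log^3(1/\delta)\,[1/(Nr^2)+\operatorname{dp}(Nr^2)]\big)$.*

### 7.2 Group Gaussian

> **Algorithm 2: Group Gaussian**
>
> **Input:** database $x$; parameters $\alpha,\epsilon,\delta$
>
> 1. Set $\sigma\leftarrow8\sqrt{d\ln(2/\delta)}/(Nr)$.
> 2. Output $Q(x)+\mathcal N(0,\sigma^2I)$.

**LEMMA 7.3.** *Algorithm 2 protects workers and shape, and has error $O(sd\log(1/\delta)/(Nr)^2)$.*

## 8. LOWER BOUNDS

### 8.1 Shape Alone

**LEMMA 8.1.** *Every algorithm that protects shape has error at least $c\operatorname{sh}(N)$.*

### 8.2 From Shares to Reweightings

Hiding the share of every property also hides every small reweighting of the distribution from which an establishment hires.

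**DEFINITION 8.1 (STABILITY).** *An algorithm $\mathcal M$ is stable if*
$$\mathcal M(p^{\otimes n_e},x_{-e})\approx_{\epsilon,\,2\nu^{-3}}\mathcal M(p'^{\,\otimes n_e},x_{-e})$$
*for every $e$, every $x_{-e}$, and all distributions $p,p'$ on records with $|p'-p|\le(\alpha/4)p$ pointwise.*

**LEMMA 8.2.** *Let $\ell=\lceil6\log_2\nu\rceil$, $d\ge2\ell$, $s'\le s$ and $d'\le d/2$. If $\mathcal M$ protects shape, there is a stable algorithm $\mathcal M'$ for the universe $[s']\times\{\pm1\}^{d'}$ with $\operatorname{err}(\mathcal M')\le4\operatorname{err}(\mathcal M)$. It inherits every differential privacy guarantee of $\mathcal M$.*

### 8.3 Fingerprinting the Weights

The next lemma adapts the fingerprinting argument of [4, 8]. In our application a row of the matrix is a small reweighting of the whole workforce, rather than one person's record.

**LEMMA 8.3.** *Let $\mathcal W$ be a finite set and $\epsilon\le1$. Suppose each matrix $B\in\{0,1\}^{[K]\times\mathcal W}$ determines an output distribution, and matrices differing in one row determine $(\epsilon,\delta_1)$-close distributions.*

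*Draw independent $\theta_w$ uniform on $[0,1]$, then independent $B_{kw}\sim\mathrm{Bernoulli}(\theta_w)$, and then an output $Y$. For any bounded functions $h_w$,*
$$\sum_w\mathbb Eh_w(Y)\le2\sum_w\mathbb E\big[h_w(Y)\mathbf 1_{\theta_w\ge1/2}\big]+2\epsilon K\Big(\mathbb E\sum_wh_w(Y)^2\Big)^{1/2}+2\delta_1K\sup_y\sum_w|h_w(y)|.$$

### 8.4 A Hierarchical Workforce

Set
$$K=\lceil200\Lambda/\alpha\rceil,\quad\beta=\alpha/10,\quad U=\beta K,\quad t=\lceil30U\rceil,\quad t_0=t\lceil r^2\rceil,\quad L=\lceil4\Lambda\rceil.$$
Then $U\ge20\Lambda$, and $U$, $t$ and $L$ are all $\Theta(\Lambda)$.

Each establishment has its own tree of depth $L$. The root has $t_0$ children, and every other internal node has $t$ children. One may think of the nodes as divisions, departments and teams. We generate a database as follows, using independent randomness throughout.

1. **Weights.** Each non-root node $w$ receives $\theta_w$ uniform on $[0,1]$ and bits $B_{1w},\dots,B_{Kw}\sim\mathrm{Bernoulli}(\theta_w)$. Its branching probability $\lambda_w$ is proportional, among its siblings, to $\exp(-\beta\sum_kB_{kw})$.
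2. **Traits.** Each non-root node receives $g_w\sim\mathcal N(0,I_d)$. Each category $c$ receives $a_c\sim\mathcal N(0,I_d)$, shared by all establishments.
3. **Categories.** Each level-1 node receives a uniform category in $[s]$, which its descendants inherit.
4. **Workers.** Each worker walks from the root of its establishment to a leaf, following the branching probabilities. If the leaf has category $c$, the worker's record is
$$\Big(c,\ \operatorname{sign}\Big(\sqrt L\,a_c+\sum_{w\text{ on the walk}}g_w\Big)\Big).\tag{1}$$

**THEOREM 8.4.** *Let $m_*=Nr^2\Lambda^5$ and suppose $s\sqrt d\le m_*$. If $\mathcal M$ is stable and $(\Lambda^2/4,\nu^{-3})$-differentially private, then*
$$\operatorname{err}(\mathcal M)+\frac1{Nr^2}\ \ge\ c\,\frac{sd}{m_*^2}.$$

The proof follows the correlation between the output and the traits down the trees.

- **Accuracy** forces a large total correlation at level 1.
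- **Correlation is conserved** from one level to the next, because the data cannot distinguish a shift in a node's trait from the same shift in all its children's traits.
- **Stability prevents it from spreading.** Reweighting can remove any child from the workforce, and can act on all nodes of a level at once. As a result, only $O(r^2\Lambda^2)$ nodes per level and establishment are strongly correlated with the output, in expectation. Little correlation escapes from them to weakly correlated children.

If the error is too small, some strong correlation reaches the leaves. A leaf almost never holds more than one worker, so this contradicts worker privacy.

## 9. CONCLUSIONS

We determined, up to logarithmic factors, the error needed to protect workers and workforce shares together in cross-tabulations of large establishments. Under the shape requirement, an establishment contributes only about $(\epsilon/\alpha)^2$ records toward reducing the noise that protects its workers. When a cell has few establishments, a private survey of that size is optimal up to those factors.

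The results are asymptotic. Their constants and logarithmic factors are too large to give numerical guidance for current data products. Open problems include the exact exponent in Corollary 6.2 and a characterization of the joint cost for each individual workload.

## APPENDIX

## A. RELATED WORK

**Formal privacy for establishments:** The two requirements studied here come from Haney et al. [9]. Webb et al. [18] give a Gaussian, metric-based definition for establishment attributes, with mechanisms for sums. Both papers design their algorithms for a neighbor relation on databases. Theorem 5.1 shows that protecting each detailed count within a factor can be much weaker than protecting every share.

**Property inference and distribution privacy:** Property inference was introduced in [1] and formalized in [13, 17]. Suri and Evans [17] bound how well two shares can be distinguished from a sample, and express leakage as an equivalent sample size. Theorem 7.1 uses the same idea. Salem et al. [15] prove that differential privacy does not imply resistance to property inference, which leaves open the cost of requiring both. Mechanisms for distributional and Pufferfish secrets appear in [5, 10, 16, 19]. Algorithm 2 is the group privacy baseline used in that literature.

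**Lower bounds for differential privacy:** Up to logarithms, $\operatorname{dp}(m)$ is the familiar rate for $m$ records, from fingerprinting [4, 8, 12] and projection [14]. Those lower bounds decay polynomially with the number of records, whereas ours decays only polylogarithmically. The derivative identity in Lemma 8.3 and the use of Gaussian integration by parts come from the fingerprinting literature. Placing an independent instance in each category follows [4, 12]. To our knowledge, fingerprinting the weights of a hierarchy and carrying correlation through its levels are new.

**Conflicting constraints:** Blocki et al. [3] exhibit a problem, based on one-way marginals, for which differential privacy and sublinear running time are each achievable but are incompatible. Their bound restricts how much input is read. Our algorithms may read everything, and the small effective sample size is a conclusion of the proof.

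## B. PROOFS

### B.1 Preliminaries and Weak Neighbors

**PROOF OF LEMMA 2.1.** For (a), integrate the closeness inequality over the events $\{T>u\}$ for $0\le u<\sup T$. Applying (a) in both directions gives
$$|\mathbb ET(Y)-\mathbb ET(Y')|\le(e^\epsilon-1)\mathbb ET(Y')+\delta\sup T$$
for $T\ge0$. For (b), apply this to the positive and negative parts of $T$, and use $e^\epsilon-1\le2\epsilon$. □

**PROOF OF LEMMA 2.5.** Write the noise as $\sigma g$. The first bound follows from the diameter of the hull. The second holds because projection is a contraction.

For the third, optimality of the projection gives $\|\hat v-v\|^2\le\sigma\langle g,\hat v-v\rangle$. We have $\mathbb E\langle g,v\rangle=0$. Also, $\langle g,\hat v\rangle$ is at most a maximum of $u$ centered Gaussians of variance at most $\rho^2$, whose mean is at most $\rho\sqrt{2\ln u}$. □

**PROOF OF THEOREM 5.1.** Let $f(E)$ count the vectors $z$ with $z_1=1$ that are held by exactly one worker. For weak neighbors $E,E'$, no vector's count decreases. Let $S$ be the set of vectors whose count is at most $1$ in $E$ and is larger in $E'$. Taking $\phi=\mathbf 1_S$ gives
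$$|S|\le\phi(E')-\phi(E)\le\max\{\alpha|S|,1\}.$$
Hence $|S|\le1$ and $|f(E)-f(E')|\le1$. Adding Laplace noise of scale $1/\epsilon$ to $f$ is therefore weakly ER-EE private.

Let $\pi_1$ and $\pi_0$ be uniform on $\{z_1=1\}$ and $\{z_1=-1\}$. Under $P_k(\pi_0,\pi_1)$, all records are distinct with probability at least $1-1/n_1$, and then $f=k$. The counts $k=\lfloor n_1/2\rfloor$ and $k'=k+\lfloor\alpha n_1/3\rfloor$ are $\alpha$-close. Thresholding the output at their midpoint distinguishes them with error probability tending to $0$. □

### B.2 Algorithms

**PROOF OF THEOREM 7.1.** Fix $e,\pi_0,\pi_1$ and $\alpha$-close $k\ne k'$. All of $k,k',n_e-k,n_e-k'$ are then at least $1/\alpha$.

Label each worker of $e$ by the distribution, $\pi_0$ or $\pi_1$, from which its record was drawn. Given the sampled labels, the survey has the same law under $k$ and $k'$. It suffices to compare the label sequences.

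Suppose a label has $h$ holders in one case and $h'$ in the other. If it has appeared $j\le\min\{h,h'\}/2$ times, its probabilities of appearing next have ratio $(h-j)/(h'-j)\in[e^{-2\alpha},e^{2\alpha}]$. Once either label exceeds this limit, stop the process and emit dummy symbols.

If $m\le r/2$, then $m\le1/(2\alpha)$, so the process never stops. Theorem 2.3 gives $(\epsilon,0)$-closeness.

Otherwise $m\le r^2/(32\ln(2/\delta))\le n_e/64$, and
$$2\alpha\sqrt{2m\ln(2/\delta)}+2\alpha m(e^{2\alpha}-1)\le\epsilon/2+8\alpha^2m\le\epsilon.$$
By Theorem 2.3 the stopped sequences are $(\epsilon,\delta/2)$-close.

Stopping is possible only if $m>1/(2\alpha)$. Since $r\le1/\alpha$, this forces $1/\alpha>16\ln(2/\delta)$. Stopping also requires sampling more than $h/3$ of the $h$ holders of some label. For each label, this has probability at most
$$2^h(m/n_e)^{h/3}\le2^{-h}\le2^{-1/\alpha}\le\delta/4.$$
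The unstopped sequences are therefore $(\epsilon,\delta)$-close.

Post-processing preserves shape protection. Finally, $m_0\le r^2/4\le\epsilon n_e/4$. Conditioning on the surveys of the other establishments and applying Theorem 2.4 gives the worker guarantee. □

**PROOF OF LEMMA 7.2.** We have $m_0\ge r^2/(64\ln(2/\delta))$. The table $v$ is unbiased, and
$$\mathbb E\|v-Q(x)\|^2\le\sum_e(n_e/\nu)^2\frac d{m_0}\le\frac{2d}{Nm_0}.$$
Changing one sampled record moves $v$ by at most $4\sqrt d/(Nm_0)$. Privacy follows from Theorems 2.2 and 7.1.

Since $\ln|\mathcal U|\le2d\ln2$, Lemma 2.5 bounds the expected squared distance from the output to $v$ by
$$d\min\{4,\ s\sigma^2,\ 2\sigma\}=O\big(d\log^3(1/\delta)\operatorname{dp}(Nr^2)\big).$$
The triangle inequality completes the proof. □

**PROOF OF LEMMA 7.3.** Changing at most $\alpha n_e$ records moves $Q$ by at most $4\alpha\sqrt d/N$. This covers a change in one record. It also covers the shape requirement, because $P_k$ and $P_{k'}$ can be coupled to differ in $|k-k'|\le\alpha n_e$ records. Theorem 2.2 gives both guarantees. The error is $s\sigma^2$. □

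### B.3 Lemmas for the Lower Bound

**PROOF OF LEMMA 8.1.** Let $d_0$ be the largest power of two that is at most $d$, and let $J=\min\{N,sd_0\}$. Give the establishments $e\le J$ distinct pairs $(c_e,z_e)$, where $c_e\in[s]$ and $z_e$ is a row of a Hadamard matrix of order $d_0$.

In establishment $e$, let $k_e$ workers have record $(c_e,z_e)$ and the rest $(c_e,-z_e)$, padding both with ones. Fix the establishments $e>J$ arbitrarily. Put $\xi_e=2k_e/n_e-1$. Then
$$Q(x)=Q_0+\sum_{e\le J}\sqrt{d_0}\,\frac{n_e}{\nu}\,\xi_eu_e$$
for a fixed $Q_0$ and orthonormal matrices $u_e$. Reading off coefficients and clipping gives estimates $\hat\xi_e\in[-1,1]$. By Bessel's inequality,
$$d\cdot\operatorname{err}(\mathcal M)\ge\frac{d_0}{4N^2}\sum_{e\le J}\mathbb E(\hat\xi_e-\xi_e)^2.\tag{2}$$

Choose a grid for $k_e$ from $\lceil n_e/3\rceil$ to $\lfloor2n_e/3\rfloor$, with at most $3/\alpha$ steps, each of length at most $\alpha n_e/3$. Consecutive grid points are $\alpha$-close.

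Fix the other counts, and let $A_k=\mathbb E|\hat\xi_e-\xi_e|$ when $k_e=k$. Apply Lemma 2.1(b) to $\hat\xi_e-(2k/n_e-1)$. It shows that $\mathbb E\hat\xi_e$ changes by at most $2\epsilon A_k+4\delta$ along the step starting at $k$. Summing over the steps,
$$\frac23-\frac4{n_e}\le A_{\rm first}+A_{\rm last}+2\epsilon\sum_{\text{steps}}A_k+\frac{12\delta}\alpha.$$

Now draw the $k_e$ independently. Put mass $1/4$ on each end of the grid, and spread the remaining mass evenly over the starting points of the steps. The last inequality gives $1/2\le(4+12r)\,\mathbb E|\hat\xi_e-\xi_e|$. Hence $\mathbb E(\hat\xi_e-\xi_e)^2\ge(28r)^{-2}$. Substitute this in the average of (2), and use $d_0\ge d/2$. □

**PROOF OF LEMMA 8.2.** Let $J=\lfloor(d-\ell)/d'\rfloor$, so that $Jd'\ge d/4$. The algorithm $\mathcal M'$ expands the vector $z$ in each record into $J$ copies of $z$, padding, and a fresh uniform $\ell$-bit *tag*. It runs $\mathcal M$, keeps the first $s'$ rows, and averages the $J$ blocks of columns.

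By convexity its expected squared error is at most $d\operatorname{err}(\mathcal M)/J\le4d'\operatorname{err}(\mathcal M)$. Records are expanded separately, so differential privacy is inherited.

*Removing disjointness.* Let $\pi_0,\pi_1$ be any distributions on the smaller universe, and let $X$ contain half of the tags. Attach uniform tags from $X$ to $\pi_1$, and uniform tags from its complement to $\pi_0$. The expanded distributions have disjoint supports, so Definition 4.2 applies to them. Average that guarantee over a uniformly random $X$ and over the other establishments' tags.

Given the labels and untagged records of $e$, the law of its tags is now invariant under permutations of the tag set. Conditioned on being distinct, the tags are thus uniform among distinct tuples. They fail to be distinct with probability at most $\nu^22^{-\ell}\le\nu^{-4}$. Independent uniform tags have the same two properties, so the two laws are within total variation distance $\nu^{-4}$.

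Hence $\mathcal M'$ satisfies Definition 4.2 for all $\pi_0,\pi_1$, with $\delta$ replaced by $\delta+4\nu^{-4}$.

*Reweighting.* Given $p,p'$ as in Definition 8.1, put
$$\pi_1=p+\tfrac4\alpha(p'-p),\qquad\pi_0=p-\tfrac4\alpha(p'-p).$$
These are probability distributions, and
$$p=\tfrac12\pi_1+\tfrac12\pi_0,\qquad p'=(\tfrac12+\tfrac\alpha8)\pi_1+(\tfrac12-\tfrac\alpha8)\pi_0 .$$
So $p^{\otimes n_e}$ and $p'^{\,\otimes n_e}$ are mixtures of $P_k$ and $P_{k'}$, where $k\sim\mathrm{Bin}(n_e,\frac12)$ and $k'\sim\mathrm{Bin}(n_e,\frac12+\frac\alpha8)$. Couple them so that $k'-k\sim\mathrm{Bin}(n_e,\frac\alpha8)$.

The events $k<n_e/3$, $k'>2n_e/3$ and $k'-k>\alpha n_e/4$ have probabilities at most $e^{-n_e/18}$, $e^{-n_e/47}$ and $e^{-\alpha n_e/24}$, by the Hoeffding and Chernoff bounds. Each is at most $\nu^{-4}$. Outside these events, $k$ and $k'$ are $\alpha$-close. The total additive term is at most $\delta+7\nu^{-4}\le2\nu^{-3}$. □

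**PROOF OF LEMMA 8.3.** Let $f_w(\theta)=\mathbb E[h_w(Y)\mid\theta_w=\theta]$, which is a polynomial in $\theta$. Differentiating the Bernoulli probabilities gives
$$\theta(1-\theta)f_w'(\theta)=\mathbb E\Big[h_w(Y)\sum_k(B_{kw}-\theta)\ \Big|\ \theta_w=\theta\Big].$$
Put $\sigma_{kw}=(\theta_w-B_{kw})/\max\{\theta_w,1-\theta_w\}\in[-1,1]$. Integration by parts yields
$$\sum_k\mathbb E[\sigma_{kw}h_w(Y)]=-\int_0^1\min\{\theta,1-\theta\}f_w'(\theta)\,d\theta=\int_0^{1/2}f_w-\int_{1/2}^1f_w .$$
The right side equals $\mathbb Eh_w(Y)-2\,\mathbb E[h_w(Y)\mathbf 1_{\theta_w\ge1/2}]$.

Fix $k$ and let $T(y)=\sum_w\sigma_{kw}h_w(y)$. Let $Y'$ be an output generated after resampling row $k$ with the same parameters $\theta$. Given $\theta$ and $Y'$, the $\sigma_{kw}$ are independent and have mean zero. Since $Y'$ has the law of $Y$,
$$\mathbb ET(Y')=0,\qquad\mathbb ET(Y')^2\le\mathbb E\sum_wh_w(Y)^2 .$$
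Given $\theta$ and both matrices, $T$ is fixed and $Y\approx_{\epsilon,\delta_1}Y'$. Lemma 2.1(b) and the Cauchy–Schwarz inequality give
$$\mathbb ET(Y)\le2\epsilon\Big(\mathbb E\sum_wh_w(Y)^2\Big)^{1/2}+2\delta_1\sup_y\sum_w|h_w(y)|.$$
Sum over the $K$ rows. □

### B.4 Proof of Theorem 8.4

Generate $x$ as in Section 8.4, and let $Y=\mathcal M(x)$. A node is *visited* if some worker's walk contains it. Let $V$ be the number of nodes in one tree, so $\ln V=O(\Lambda\ln\Lambda)$. Put $\tau=\Lambda$. Taking $n_0$ large, we may assume
$$\ln V+2\le\tau^2/4.\tag{3}$$
We also use that any fixed power of $\Lambda$ is eventually smaller than $\sqrt\nu$.

**Step 1: Properties of the weights.** Unconditionally, the sums $\sum_kB_{kw}$ are independent and uniform on $\{0,\dots,K\}$.

Among $t'$ siblings, let $G$ count those with $\beta\sum_kB_{kw}\le1$. Each qualifies with probability at least $1/(2U)$, so $\mathbb E[1/(G+1)]\le2U/t'$. Unnormalized weights are at most $1$, and qualifying ones are at least $\exp(-1)$. Therefore $\max_w\lambda_w\le5.5/(G+1)$, and
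$$\mathbb E\sum_w\lambda_w^2\le11U/t'.$$
Weights at different levels are independent. So for two distinct workers of one establishment,
$$\Pr[\text{same level-1 node}]\le r^{-2},\qquad\Pr[\text{same leaf}]\le(11/30)^L\le\nu^{-4}.\tag{4}$$

Nodes with $\theta_w\ge1/2$ are almost never visited. Given $\theta_w\ge1/2$, we have $\sum_kB_{kw}\ge0.4K$ except with probability $e^{-K/50}$. Some sibling has sum at most $0.2K$ except with probability $0.8^{t-1}$. When both events hold, $\lambda_w\le e^{-U/5}$. These three quantities are each at most $\nu^{-4}$, so $\mathbb E[\lambda_w\mathbf 1_{\theta_w\ge1/2}]\le3\nu^{-4}$.

At each level, a walk chooses among at most $t_0$ children. Hence, for any level of the tree of $e$,
$$\sum_{w\text{ in the level}}\Pr[\theta_w\ge\tfrac12,\ w\text{ visited}]\le3n_et_0\nu^{-4}\le1.\tag{5}$$

**Step 2: Scores.** For real $a$, let $\psi(a)=\mathbb E\operatorname{sign}(a+g)$ with $g\sim\mathcal N(0,1)$. Then $\psi'$ is twice the standard normal density. So $0<\psi'<0.8$, and $\mathbb E\psi'(g)=1/\sqrt\pi>0.56$. Let $\mu$ be the matrix with rows $\mu_c=\psi(a_c)/s$, applying $\psi$ coordinatewise.

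Condition on the vectors $a_c$, the weights and the walks. By (1), every record has mean $\mu$. Records below different level-1 nodes are independent. For any two records, the expected inner product of their deviations from $\mu$ is at most $d$. Using (4),
$$\mathbb E\|Q(x)-\mu\|^2\le d\sum_e\Big(\frac{n_e}\nu\Big)^2\Big(\frac1{n_e}+\frac1{r^2}\Big)\le\frac{4d}{Nr^2}.$$
Define $b>0$ by
$$b^2=\frac{32d}{s}\Big(\operatorname{err}(\mathcal M)+\frac1{Nr^2}\Big).$$
Then $\mathbb E\|Y-\mu\|^2\le sb^2/4$. By Markov's inequality,
$$\frac1s\sum_c\Pr[\|Y_c-\mu_c\|\ge b]\le\frac14.\tag{6}$$

It suffices to show $b=\Omega(d/m_*)$. If $b>\sqrt d/(10s)$, this follows from $s\sqrt d\le m_*$. We therefore assume $b\le\sqrt d/(10s)$.

Let $\Pi$ be the projection onto the unit ball of $\mathbb R^d$. For a non-root node $w$ of category $c$, define
$$\rho_c(y)=\Pi\Big(\frac{y_c-\mu_c}{b}\Big),\qquad Z_w(y)=\langle\rho_c(y),g_w\rangle .$$
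We omit the argument when it is $Y$. As functions of $y$, these depend on the traits and categories but not on the weights. We will use the following observation.

(∗) Condition on the $\theta$'s, the bits, the categories, the walks, $Y$, and all traits except $g_w$. If $w$ is not visited, then $g_w$ is still standard normal. So $Z_w$ is a centered Gaussian of variance at most $1$.

**Step 3: Accuracy gives a large score at level 1.** We use Gaussian integration by parts. Let $\mathbf g$ be a standard Gaussian vector and $u$ a fixed vector. If $F$ is bounded, measurable and uniformly Lipschitz along lines in direction $u$, then
$$\mathbb E[\langle u,\mathbf g\rangle F(\mathbf g)]=\mathbb E[\partial_uF(\mathbf g)].\tag{7}$$
We take $\mathbf g$ to consist of all traits. The weights, categories, walks and internal randomness of $\mathcal M$ are held fixed and averaged afterwards.

Fix a category $c$ and a coordinate $i$. Let $\mathcal W_c$ be the set of level-1 nodes of category $c$, over all establishments. Let $u$ have entry $1/\sqrt L$ at $a_{c,i}$, entry $-1$ at $g_{w,i}$ for each $w\in\mathcal W_c$, and zeros elsewhere.

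Moving along $u$ leaves every sum in (1) unchanged. It therefore leaves $Y$ unchanged, and no smoothness of $\mathcal M$ is needed. Applying (7) to $F=\rho_{c,i}$ gives
$$\mathbb E\Big[\rho_{c,i}\sum_{w\in\mathcal W_c}g_{w,i}\Big]=\frac1{\sqrt L}\,\mathbb E\Big[\rho_{c,i}\,a_{c,i}+\frac{\psi'(a_{c,i})}{sb}\,(\partial_i\Pi_i)\Big(\frac{Y_c-\mu_c}b\Big)\Big].$$
The derivative $\partial_i\Pi_i$ is nonnegative, and it equals $1$ inside the unit ball. Sum over $c$ and $i$, and use (6) and $\mathbb E\|a_c\|\le\sqrt d$:
$$\sum_{\text{all level-1 }w}\mathbb EZ_w\ \ge\ \frac1{\sqrt L}\Big[-s\sqrt d+\frac db\Big(0.56-\frac{0.8}4\Big)\Big]\ \ge\ \frac{d}{4b\sqrt L}.\tag{8}$$

In Steps 4–6 we fix one establishment $e$ and bound its contribution to (8). All sums are over its tree.

**Step 4: Passing scores down the tree.** Let $\varphi$ equal $0$ on $(-\infty,\tau]$, equal $1$ on $[2\tau,\infty)$, and be linear in between. Let $\kappa(z)$ be $z$ clipped to $[-2\tau,2\tau]$. For every real $z$,
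$$z\le z\varphi(z)+\kappa(z),\qquad z\varphi(z)\ge0.\tag{9}$$
Put $\omega_w=1$ if $w$ is at level 1. Otherwise put $\omega_w=\varphi(Z_v)$, where $v$ is the parent of $w$. With sums over the nodes at level $j$, define
$$S_j=\sum_w\mathbb E[Z_w\varphi(Z_w)],\qquad T_j=\sum_w\mathbb E[\omega_w\kappa(Z_w)],\qquad H_j=\sum_w\Pr[Z_w>\tau].$$
By (9), the contribution of $e$ to (8) is at most $S_1+T_1$.

Let $v$ have category $c$ and level $j$, with $1\le j<L$. Let $u$ have entry $1$ at $g_{v,i}$ and entry $-1$ at $g_{w,i}$ for each child $w$ of $v$. Moving along $u$ changes neither the data nor $\mu$, so it fixes $\rho_c$. Apply (7) to $F=\rho_{c,i}\varphi(Z_v)$ and sum over $i$:
$$\mathbb E[Z_v\varphi(Z_v)]=\sum_{w\text{ child of }v}\mathbb E[Z_w\varphi(Z_v)]+\mathbb E\big[\|\rho_c\|^2\varphi'(Z_v)\big].$$
The last term is at most $\Pr[Z_v>\tau]$. By (9), $Z_w\varphi(Z_v)\le Z_w\varphi(Z_w)+\omega_w\kappa(Z_w)$. Hence $S_j\le S_{j+1}+T_{j+1}+H_j$, and
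$$\sum_{w\text{ at level }1}\mathbb EZ_w\le S_L+\sum_{j=1}^L(T_j+H_j).\tag{10}$$

**Step 5: Stability bounds $H_j$ and $T_j$.** Fix a level $j$. Condition on all traits and categories, on the weights at other levels, and on the records of the other establishments.

Changing one row of the level-$j$ bit matrix multiplies each level-$j$ branching probability by a factor in $[e^{-2\beta},e^{2\beta}]$. The probability of each record changes by a factor in the same interval. Since $e^{2\beta}-1\le\alpha/4$, stability lets us apply Lemma 8.3 with $\delta_1=2\nu^{-3}$. We apply it to two families of tests:
$$h_w=\mathbf 1_{Z_w>\tau}\qquad\text{and}\qquad h_w=\omega_w\kappa(Z_w).$$
Under the conditioning, both are fixed functions of the output.

We first show that the $\delta_1$ term is negligible. Let $W$ be the maximum over $y$ of the number of nodes with $Z_w(y)>\tau$. If $h$ nodes of one category all have $Z_w(y)>\tau$, the sum of their traits has norm greater than $h\tau$. We have $\mathbb Ee^{\chi_d^2/4}=2^{d/2}$. By (3), the probability that some $h$ nodes of a given category have such a sum is at most
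$$V^h\Pr[\chi^2_d>h\tau^2]\le V^h2^{d/2}e^{-h\tau^2/4}\le2^{d/2}e^{-h}.$$
Therefore $\mathbb EW\le s(d+1)\le2m_*^2$.

For either family, $\sup_y\sum_w|h_w(y)|\le2\tau(t_0+tW)$. The expected $\delta_1$ term is thus $O(\nu^{-3}K\tau tm_*^2)$. Since $m_*\le\nu\Lambda^5$ and $1/\alpha\le\sqrt\nu$, this is $O(\Lambda^{13}/\sqrt\nu)$, which is at most $1$.

Put $R=2\epsilon K=\Theta(r\Lambda)$. Removing the conditioning and using Jensen's inequality, we obtain
$$\sum_w\mathbb Eh_w\le2\sum_w\mathbb E[h_w\mathbf 1_{\theta_w\ge1/2}]+R\Big(\mathbb E\sum_wh_w^2\Big)^{1/2}+1.\tag{11}$$

*First family.* Split the first sum on the right of (11) according to whether $w$ is visited. Visited nodes contribute at most $1$, by (5). Unvisited nodes contribute at most $Ve^{-\tau^2/2}\le1$, by (∗). So $H_j\le5+R\sqrt{H_j}$, which gives
$$H_j\le2R^2.\tag{12}$$

*Second family.* Visited nodes contribute at most $2\tau$, by (5). Unvisited nodes contribute exactly zero, because under the conditioning in (∗), $\omega_w$ is fixed, $Z_w$ is symmetric and $\kappa$ is odd.

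For $j\ge2$ we have $\mathbb E\sum_w\omega_w^2\le tH_{j-1}\le2tR^2$. For $j=1$ this sum is $t_0\le2tR^2$. Hence
$$T_j\le4\tau+2\tau R\sqrt{2tR^2}+1=O(r^2\Lambda^{7/2}).\tag{13}$$

**Step 6: Worker privacy bounds $S_L$.** Condition on the weights, categories and walks, and let $w$ be a leaf. For every output, $0\le Z_w\varphi(Z_w)\le\|g_w\|$. If $Z$ is a centered Gaussian of variance at most $1$, then $\mathbb E[Z\varphi(Z)]\le e^{-\tau^2/2}$. There are three cases.

- *No worker reaches $w$.* By (∗), the leaf contributes at most $e^{-\tau^2/2}$.
- *Exactly one worker reaches $w$.* Replace that worker's record by a fixed record. The new database and $\mu$ are jointly independent of $g_w$. Apply Lemma 2.1(a) conditionally on all traits, and then average. The leaf contributes at most $e^{\Lambda^2/4}e^{-\tau^2/2}+\nu^{-3}\sqrt d$. There are at most $\nu$ such leaves.
- *Several workers reach $w$.* The leaf contributes at most $\sqrt d$. By (4), the expected number of such leaves is at most $\nu^{-2}$.

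Using (3) and $\sqrt d\le m_*\le\nu\Lambda^5$,
$$S_L\le Ve^{-\tau^2/4}+2\nu^{-2}\sqrt d\le1.\tag{14}$$

**Step 7: Conclusion.** By (10) and (12)–(14), each establishment contributes $O(r^2\Lambda^{9/2})$ to the left side of (8). Thus
$$\frac d{4b\sqrt L}=O(Nr^2\Lambda^{9/2}),$$
and $b=\Omega(d/(Nr^2\Lambda^5))=\Omega(d/m_*)$. □

### B.5 The Main Theorem and Its Corollaries

**PROOF OF THEOREM 6.1.** For the upper bound, use Lemma 7.2 if $N\le sd$ and Lemma 7.3 otherwise.

For the lower bound, let $\mathcal M$ protect shape and be $(\Lambda^2/4,\delta)$-differentially private. Lemma 8.1 gives $\operatorname{err}(\mathcal M)=\Omega(\operatorname{sh}(N))$. It remains to show $\operatorname{err}(\mathcal M)=\Omega(\operatorname{dp}(m_*))$.

If $N>sd$, then $\operatorname{dp}(m_*)\le sd/m_*^2\le\operatorname{sh}(N)$, and we are done. So assume $N\le sd$, in which case $\operatorname{sh}(N)=1/(Nr^2)$. If $d<2\ell$, then $\operatorname{dp}(m_*)\le\sqrt{2\ell}/m_*\le\operatorname{sh}(N)$, and we are again done.

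Otherwise put
$$d'=\min\{\lfloor d/2\rfloor,\lfloor m_*^2\rfloor\},\qquad s'=\min\{s,\lfloor m_*/\sqrt{d'}\rfloor\}.$$
Then $s'\ge1$ and $s'\sqrt{d'}\le m_*$. Apply Lemma 8.2 and then Theorem 8.4, whose proof does not use the assumption $s\le2^d$. This gives
$$4\operatorname{err}(\mathcal M)+\frac1{Nr^2}\ \ge\ c\,\frac{s'd'}{m_*^2}\ \ge\ c\min\Big\{\frac{sd'}{m_*^2},\ \frac{\sqrt{d'}}{2m_*}\Big\}=\Omega(\operatorname{dp}(m_*)).$$
By Lemma 8.1, the left side is $O(\operatorname{err}(\mathcal M))$. □

**PROOF OF COROLLARY 6.2.** Gaussian noise has error $O(d\log n/(\epsilon n)^2)$, which gives (a).

Let $m=\lfloor r/2\rfloor\ge4/\eta$. The mean of a survey of size $m$ protects shape and has error at most $1/m$. This gives (b).

If $\eta$ is below the constant $c$ of Theorem 6.1, then error $\eta$ forces $\operatorname{dp}(r^2\Lambda^5)<1$. Since $s=1$, this means $r^2\Lambda^5>\sqrt d$, which gives (c).

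For (d), flip each bit of the same survey independently with probability $1/4$, and output twice the mean. The error is at most $4/m\le\eta$, and shape is protected. The flipping is $(d\ln3,0)$-differentially private. By Theorem 2.4, workers are protected once $n\ge3^dm/\epsilon$. □

**PROOF OF COROLLARY 6.3.** For $k$ queries, each record contributes a vector of norm at most $\sqrt k$. The mean of a survey of size $m_0$ has error at most $1/m_0$ per query, and its sensitivity is at most $2\sqrt k/m_0$. Gaussian noise for $(1,\delta)$-privacy followed by projection adds $O(\sqrt{\log u\,\log(1/\delta)}/m_0)$ per query, by Lemma 2.5. Theorem 7.1 gives both upper bounds.

For the lower bound, let $d=\lfloor\frac12\log_2u\rfloor$ and $s=2^d\ge r^2\Lambda^5$. Embed $[s]\times\{\pm1\}^d$ in the universe. Let $H$ be a Hadamard matrix of order $s$, and take the $sd$ queries $(c,z)\mapsto H_{jc}z_i$.

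Their answers form the matrix $HQ(x)$. Since $H/\sqrt s$ is orthogonal, mean squared error per query equals the error of Definition 3.1. For this $s$,
$$\operatorname{dp}(r^2\Lambda^5)=\min\{1,\ \sqrt d/(r^2\Lambda^5)\},$$
and Theorem 6.1 applies. □

**PROOF OF COROLLARY 6.4.** There are $O(\Lambda)$ nonempty size classes, and each satisfies the standing assumptions on its own.

For the upper bound, answer each class independently and combine the answers with weights $\nu_i/\nu$. Each establishment affects only one answer, so both requirements hold. The Cauchy–Schwarz inequality costs a factor $O(\Lambda)$ in the error.

For the lower bound, choose the class with the largest term in $F$, and fix all records outside it. Subtracting their contribution and multiplying by $\nu/\nu_i$ turns any algorithm for the whole cell into one for that class, with the same privacy guarantees. Theorem 6.1 then gives $\mathrm{OPT}\ge cF/\Lambda^{11}$. □
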